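# Exact design effects and minimax rates for single-index mixed-effects models with binary site covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much information a cluster carries in a single-index mixed-effects model whose within-cluster covariates are binary, as in periodontal surveys. The design effect for estimating the index function equals the expected number of visits of an explicit killed random walk to its starting point. When the two responses have equal slopes and the index ranges of the site types overlap, a subject with $m$ sites of each type is generically worth about $1$, $\sqrt m$, $m/\log m$ or $m$ independent observations. These cases correspond to one, two, three, or at least four binary site covariates. We also find the minimax rate, uniformly in the cluster size and the size of the subject effects, when the coefficients are unknown. This rate is governed by a small-divisor sum, and it covers subject effects that depend arbitrarily on the covariates. Even for such effects, a nonlinear index function allows all coefficients, including the subject-level ones, to be estimated from $N$ subjects at the rate $(Nm)^{-1/2}$.

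**Keywords:** Single-Index Model, Design Effect, Fixed Effects, Random Walk, Small Divisors

## 1 Introduction

A periodontal examination records up to 168 sites in one mouth, and these sites share an unobserved subject effect. Liu, Pati and Bandyopadhyay (2025), hereafter LPB, model pocket depth (PD) and clinical attachment level (CAL) by a monotone function of a single index plus a skew-$t$ subject effect. They prove an identifiability theorem and fit the model to the National Health and Nutrition Examination Survey (NHANES). Two questions remain. How much do the many sites in a mouth tell us about the index function? How much can be learned if the assumptions on the subject effect are wrong?

Three features of their application put these questions outside existing theory. First, the covariates that vary within a mouth are binary. The index values of a subject are therefore fixed translates of one number and have no joint density. Second, the slope linking CAL to PD is estimated as 1.01. Subtracting PD from CAL removes the subject effect, but it removes nearly all of the signal too. Third, the translations are unknown, and the attainable accuracy turns out to depend on their arithmetic.

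We treat the index values as the vertices of an electrical network in which each subject joins the values observed in that mouth. This gives four results.

1. The design effect is exactly the Green function of a random walk on the network (Theorem 1).
2. Its growth with the cluster size follows Pólya's recurrence theorem, and three binary site covariates form the critical case (Theorem 2).
3. With at least two such covariates, all coefficients can be estimated at the rate $(Nm)^{-1/2}$ with no assumption on the subject effects (Theorem 3).
4. One formula gives the minimax rate for the index function, from negligible subject effects to completely unrestricted ones. Not knowing the coefficients costs nothing in this rate (Theorems 4 and 5).

### 1.1 Literature Review

The design effect of a cluster mean is classical (Kish, 1965). Lin and Carroll (2000) and Wang (2003) studied kernel regression for clustered data, and Chen, Fan and Jin (2008) studied its linear minimax efficiency. These results concern covariate values that are either tied within a cluster or jointly continuous. Cai and Yuan (2011) found how the minimax rate depends on the cluster size for common and independent designs. Randomly translated designs belong to none of these cases.

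Unrestricted subject effects have been treated by Henderson, Carroll and Li (2008) in nonparametric regression and by Chen, Gao and Li (2013) in single-index models, using continuous variation within subjects. Recent work on nonlinear panels targets average effects (Beyhum et al., 2026; Chernozhukov et al., 2026). In linear models, unrestricted effects make subject-level coefficients unidentifiable without instruments (Hausman and Taylor, 1981).

Several of our tools come from elsewhere. Tjur (1991) identified variances in block designs with electrical resistances; see also Jochmans and Weidner (2019). Barooah and Hespanha (2007) showed how such variances depend on the dimension of a graph. Small divisors enter minimax theory in periodic boxcar deconvolution (Johnstone and Raimondo, 2004; De Canditiis and Pensky, 2006). That work is the closest precedent for Theorem 4, although its function is periodic and its shifts are known. Our overlap condition is related to the theorem of Fine and Wilf (1965) on functions with two periods. We also use the hardest-subfamily method of Donoho (1994) and pairwise differences in the manner of Honoré and Powell (2005).

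### 1.2 An Exploratory Calculation

Suppose PD and CAL have the same mean, and let $\gamma_1,\dots,\gamma_K$ be the coefficients of the binary site covariates. Add a small multiple of $\cos(2\pi qv/\gamma_1)$ to the index function, where $q$ is an integer.

If $K=1$, this perturbation is constant within every mouth. It looks like a subject effect, however many sites are measured. If $K>1$, it is nearly constant within every mouth whenever all the numbers $q\gamma_k/\gamma_1$ are close to integers. For typical coefficients, a fraction of order $\delta^{K-1}$ of the frequencies come within distance $\delta$. Their variance is inflated by $\delta^{-2}$. The average inflation therefore behaves like $\int\delta^{K-4}\,d\delta$, which diverges polynomially for $K=2$, diverges logarithmically for $K=3$, and converges for $K\ge4$.

Section 2 states the results, Section 3 relates them to the NHANES design, and Section 4 concludes. All proofs are in the supplementary material.

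## 2 Methodology

For subjects $i=1,\dots,N$ and sites $j=1,\dots,M$, let

$$
Y^P_{ij}=g(U_i+t_j)+b_i+\epsilon^P_{ij},\qquad
Y^C_{ij}=a\,g(U_i+t_j)+b_i+\epsilon^C_{ij},
\tag{1}
$$

where

$$
U_i=Z_i+\beta^\top W_i,\qquad t_j=\gamma^\top s_j,\qquad s_j\in\{0,1\}^K .
$$

Here $s_j$ is the type of site $j$. The subject-level covariate $Z_i$ is continuous, and the remaining subject-level covariates $W_i$ may be discrete. This is the model of LPB with a common layout of sites. We fix the scale of the index by giving $Z_i$ the coefficient one. Write $\theta=(a,\beta,\gamma)$.

We use two assumptions throughout.

- **(A1)** Subjects are independent and identically distributed. The errors of subject $i$ are $\sigma_i$ times independent standard normal variables, which are independent of $(Z_i,W_i,b_i,\sigma_i)$. For some $\sigma>0$, $E(\sigma_i^2\mid Z_i,W_i)\le\sigma^2$. A parameter $d\in[0,\infty]$ controls the subject effect. If $d<\infty$, then $E(b_i\mid Z_i,W_i)=0$ and $E(b_i^2\mid Z_i,W_i)\le d^2$. If $d=\infty$, the conditional law of $b_i$ is unrestricted.
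- **(A2)** $U_i$ has a bounded density $p$ with bounded support.

The skew-$t$ specification of LPB with more than two degrees of freedom satisfies (A1). Our $\sigma^2$ and $d^2$ refer to marginal variances, whereas theirs are conditional variances.

### 2.1 The Design Effect

Let $\Gamma$ be the additive group generated by $t_1,\dots,t_M$, and put $\pi(y)=\sum_jp(y-t_j)$. Define a random walk on $\{y:\pi(y)>0\}$ as follows. From $y$, choose $j$ with probability $p(y-t_j)/\pi(y)$, choose $l$ uniformly, and move to $y-t_j+t_l$. In words, pick a subject who has a site with index $y$, and move to a random site in the same mouth.

Let $P$ be the transition kernel, and define

$$
\varrho=\frac{(1+a)^2Md^2}{(1+a^2)(\sigma^2+2Md^2)}<1,\qquad
G(x)=\sum_{l\ge0}\varrho^{\,l}P^l(x,x).
$$

Thus $G(x)$ is the expected number of visits to $x$ when the walk survives each step with probability $\varrho$.

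**Theorem 1.** *Assume (A2), and (A1) with $d<\infty$ and equality in both variance bounds. Let the sites and $\theta$ be fixed and known. Suppose that $\pi(x)>0$ and that $p$ is continuous at every point of $x+\Gamma$. Put*

$$
V=\frac{\sigma^2G(x)}{(1+a^2)\pi(x)}.
$$

*Let $\mathcal L$ be the class of nondecreasing $2B$-Lipschitz functions with $|g(x)|\le1$. The following hold as $N\to\infty$.*

*(a) Over estimators that are affine in the responses, with weights depending on the $U_i$,*

$$
\inf_{\hat g}\sup_{g\in\mathcal L}E\{\hat g-g(x)\}^2\sim3^{-1/3}(BV/N)^{2/3}.
$$

*(b) Suppose that $\sigma_i=\sigma$ and that $b_i$ is Gaussian given the covariates. Fix $z>0$. Let $\Delta_N$ be the infimum of those $\Delta$ for which some test of $g(x)\le-\Delta$ against $g(x)\ge\Delta$ has both error probabilities at most $\Phi(-z)$ over $\mathcal L$. Then*

$$
\Delta_N\sim\{3z^2BV/(2N)\}^{1/3}.
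$$

Since $G=1$ when $d=0$, the subject effect divides the sample size by exactly $G(x)$.

The known formulas are the two extremes of the inequality

$$
(1-\varrho/M)^{-1}\le G(x)\le(1-\varrho)^{-1}.
$$

The upper value occurs when all offsets coincide. For $a=1$ it equals $1+2Md^2/\sigma^2$, which is Kish's design effect measured against the residual variance. The lower value counts only the steps that stay at the same site, and it corresponds to the variance formula of Wang (2003).

### 2.2 Large Clusters

To locate $G$ between these extremes, we add a design assumption.

- **(A3)** Each type $s\in\{0,1\}^K$ occurs at $m$ sites, and the covariates are coded so that $\gamma_k>0$. The density $p$ is bounded away from zero on an interval $[0,\ell]$ with $\ell>\max_k\gamma_k$.

We call the last requirement *overlap*. Put

$$
\Omega=\Big[0,\ \ell+\sum_k\gamma_k\Big],\qquad
\mu=\min\Big\{1,\ (a-1)^2+\frac{\sigma^2}{md^2}\Big\},
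$$

and

$$
\Psi_1(u)=u^{-1},\quad\Psi_2(u)=u^{-1/2},\quad\Psi_3(u)=\log(2+1/u),\quad\Psi_r(u)=1\ \ (r\ge4).
$$

**Theorem 2.** *Assume (A2), (A3) and $d<\infty$, and let $a$ range over a bounded set. Let $r$ be the dimension of the span of $\gamma_1,\dots,\gamma_K$ over $\mathbb Q$. Then*

$$
G(x)\asymp\Psi_r(\mu),\qquad x\in\Omega,
$$

*with constants independent of $x,m,a,d$ and $\sigma$.*

*The overlap threshold is sharp for $K=2$. If $p$ instead vanishes outside an interval shorter than $\max(\gamma_1,\gamma_2)$, then $G(x)\asymp1/\mu$ at each $x$ with $\pi(x)>0$.*

Almost every $\gamma$ has $r=K$. When $a=1$ and $d\asymp\sigma$, the effective cluster size $m/G(x)$ therefore has order $1$, $\sqrt m$, $m/\log m$ or $m$.

### 2.3 The Index Coefficients

We now let $\theta$ be unknown, let $m$ grow with $N$, and allow $d=\infty$. Write $n=Nm$ and $\nabla_kg=g(\cdot+\gamma_k)-g$.

Fix $\kappa\ge1$ and a compact interval containing all possible index values. Let $\mathcal G$ consist of the nondecreasing functions on this interval with $\kappa$-Hölder norm at most $B$. The case $\kappa=1$ is the Lipschitz class.

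- **(A4)** The parameter $\theta$ lies in a compact box $\Theta$ on which $0<\gamma_k<\ell$. The law of $(Z,W)$ is fixed but unknown and has bounded support. The matrix $\operatorname{Cov}(W)$ is nonsingular, and $Z$ has a bounded conditional density given $W$. For every $\beta$ in the box, the conditional density of $Z+\beta^\top W$ given $W$ is at least a fixed positive constant on $[0,\ell]$.
- **(A5)** The point $(\theta_*,g_*)\in\Theta\times\mathcal G$ satisfies $\|g_*\|_{C^\kappa}<B$, and $g_*'$ is bounded away from zero. For $k=1,2$ and every $t\ne0$, the function $\nabla_kg_*(\cdot+t)-\nabla_kg_*$, computed at $\theta_*$, does not vanish identically on any interval where it is defined.

The last condition expresses nonlinearity. It holds if $g_*'$ is strictly monotone, or strictly increasing and then strictly decreasing, because $\nabla_kg_*$ then has the same shape. It thus covers the probit-shaped function in the simulations of LPB.

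Below, "uniformly $O_P(1)$" means that $\lim_{A\to\infty}\limsup_{N\to\infty}\sup\Pr(|\cdot|>A)=0$. The supremum is over $(\theta,g)$ in the stated neighborhood, over $1\le m\le N/\log^3N$, over $d\in[0,\infty]$, and over all laws allowed by (A1), with $\sigma$ fixed. Neighborhoods in $\mathcal G$ refer to the supremum norm.

**Theorem 3.** *Assume (A1)–(A4) and $K\ge2$. There is an estimator $\hat\theta$, based only on the covariates and within-subject differences, with the following property. Every point satisfying (A5) has a neighborhood $\mathcal N$ on which $\sqrt{Nm}\,(\hat\theta-\theta)$ is uniformly $O_P(1)$.*

This rate is optimal even if $g$ and all the $b_i$ are known. Indeed, with Gaussian errors, parameters at distance $cn^{-1/2}$ have Kullback–Leibler divergence $O(c^2)$. For affine $g$, by contrast, $\beta$ is not identifiable when $d=\infty$.

### 2.4 The Single Index Function

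Unrestricted subject effects can absorb an additive constant in $g$. We therefore fix a compact interval $J$ of positive length that lies in the interior of $\Omega$ for all $\theta\in\Theta$. For $x\in J$ we estimate

$$
\tau(g)=g(x)-\frac1{|J|}\int_Jg .
$$

With the convention $1/0=\infty$, define

$$
\Lambda_q=\mu+\sum_{k=2}^K\big|1-e^{2\pi\mathrm iq\gamma_k/\gamma_1}\big|^2,\qquad
S(Q)=\sum_{q=1}^Q\frac1{\Lambda_q},
$$

$$
Q_*=\min\{Q\ge1:S(Q)\ge nQ^{-2\kappa}\},\qquad\varepsilon_*=Q_*^{-\kappa}.
\tag{2}
$$

**Theorem 4.** *Assume (A1)–(A5) and $K\ge2$, and take $\mathcal N$ in Theorem 3 to be a product neighborhood. Then $\varepsilon_*$ is the minimax rate, in the following sense.*

*(a) There is an estimator $\hat\tau$, which uses $\kappa,\sigma,d$ but not $\theta$, such that $\{\hat\tau-\tau(g)\}/\varepsilon_*$ is uniformly $O_P(1)$ on $\mathcal N$.*

*(b) There is $c>0$ such that, for all $N,m,d$, every $\theta$ in the neighborhood, and every estimator $\tilde\tau$, even one that knows $\theta$,*

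$$
\sup\Pr\{|\tilde\tau-\tau(g)|\ge c\,\varepsilon_*\}\ge1/4 .
$$

*The supremum is over $g$ with $(\theta,g)\in\mathcal N$ and over the laws in (A1).*

*For $K=1$, both statements hold when $\theta$ is known, without the nonlinearity condition.*

No arithmetic condition is imposed on $\gamma$. In the hardest case, $a=1$ and $d=\infty$, the index function is consistently estimable if and only if some ratio $\gamma_k/\gamma_1$ is irrational.

To evaluate (2), define $n_{\rm eff}$ by the second column of the table. The other columns give its order in two special cases.

| $K$ | $n_{\rm eff}$ | $a=1,\ d=\sigma$ | $a=1,\ d=\infty$ |
|---|---|---|---|
| 1 | $1+n\mu$ | $N$ | $1$ |
| 2 | $n\sqrt\mu+n^{\frac{2\kappa+1}{2\kappa+2}}$ | $N\sqrt m+(Nm)^{\frac{2\kappa+1}{2\kappa+2}}$ | $(Nm)^{\frac{2\kappa+1}{2\kappa+2}}$ |
| 3 | $n/\log\{2+\min(n,1/\mu)\}$ | $Nm/\log(2+m)$ | $Nm/\log(2+Nm)$ |
| $\ge4$ | $n$ | $Nm$ | $Nm$ |

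**Theorem 5.** *For every $\gamma$, we have $\varepsilon_*\ge c\,n_{\rm eff}^{-\kappa/(2\kappa+1)}$. Conversely, for every $\eta>0$ there is a constant $C_\eta$ such that, for each $(n,\mu)$,*

$$
\varepsilon_*\le C_\eta\,n_{\rm eff}^{-\kappa/(2\kappa+1)}
$$

*for all $\gamma$ in the box outside a set of Lebesgue measure at most $\eta$.*

For typical coefficients and $K\ge4$, arbitrary unknown subject effects therefore cost only a constant factor compared with having no subject effects.

## 3 Application: the NHANES Design

LPB use three binary site covariates: upper jaw, interproximal area and molar. Their estimate of $a$ gives $(a-1)^2\approx10^{-4}$. Their design thus has the critical number of covariates and nearly equal slopes. Under our assumptions, the loss from abandoning the model for the subject effect is then typically logarithmic.

The case $d=\infty$ also covers informative sampling. Suppose subjects are included independently, with probabilities that depend on $(Z_i,W_i,b_i,\sigma_i)$ and lie within a constant factor of one another. The sampled subjects still satisfy (A1) with $d=\infty$, and they satisfy (A4), with changed constants. Theorems 3 and 4 then apply without survey weights.

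Overlap must be checked in practice. The fitted indices in Figure 3 of LPB form three distinct clusters, so it may fail for their data. Theorem 1 requires neither overlap nor equal numbers of sites of each type. For any given layout, $G(x)$ can be computed by simulating the walk.

## 4 Conclusion

With binary site covariates, the information in a cluster is determined by the network that their coefficients generate. Its Green function is the design effect, and its dimension determines how that effect grows with the cluster size. Nonlinearity of the index function makes subject-level coefficients visible in within-subject differences.

Our results concern attainable accuracy and do not describe the posterior of LPB. The estimator in Theorem 3 searches a grid, and the estimator in Theorem 4 uses the smoothness $\kappa$. Faster computation, adaptation to $\kappa$, and the exact overlap threshold for $K\ge3$ are left open.

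---

# Supplementary Material

The letters $c$ and $C$ denote positive constants that may change from line to line.

## S1 The Design Effect Theorems

For a function $f$, write $f_u=(f(u+t_j))_{j\le M}$ and $\tilde f_u=(f_u,af_u)\in\mathbb R^{2M}$. Given $U_i=u$, the response vector has mean $\tilde g_u$ and covariance $\Sigma=\sigma^2I+d^2\mathbf 1\mathbf 1^\top$. With $\lambda=(1+a^2)/\sigma^2$, inverting $\Sigma$ gives

$$
\tilde f_u^\top\Sigma^{-1}\tilde g_u=\lambda\{f_u^\top g_u-\varrho(\mathbf 1^\top f_u)(\mathbf 1^\top g_u)/M\}.
$$

Hence, for $\psi$ finitely supported in $\{y\in x+\Gamma:\pi(y)>0\}$,

$$
\mathcal E(\psi,g):=\sum_{u\in x+\Gamma}p(u)\,\tilde\psi_u^\top\Sigma^{-1}\tilde g_u
=\lambda\sum_y\pi(y)\{(I-\varrho P)\psi\}(y)\,g(y).
\tag{3}
$$

The walk is reversible, because $\pi(y)P(y,y')=M^{-1}\sum_{j,l:\,y-t_j=y'-t_l}p(y-t_j)$ is symmetric.

**Lemma 1.** *For every $\eta>0$ there exist:*

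*(i) a finitely supported $\psi$ with $0\le\psi\le\psi(x)=1$ and $\mathcal E(\psi,\psi)\le1/V+\eta$;*

*(ii) finitely many points $u\in x+\Gamma$ with $p(u)>0$, and vectors $c_u\in\mathbb R^{2M}$, such that*

$$
\sum_uc_u^\top\tilde g_u=g(x)\ \text{ for every }g,\qquad
\sum_u\frac{c_u^\top\Sigma c_u}{p(u)}\le V+\eta .
$$

*Proof.* Put

$$
\psi^L(y)=\frac1{\lambda\pi(x)}\sum_{l<L}\varrho^{\,l}P^l(y,x),\qquad\zeta(y)=P^L(y,x).
$$

Both functions have finite support. Stopping the walk when it first reaches $x$ shows that $0\le\psi^L\le\psi^L(x)$. Also $\psi^L(x)\uparrow V$. By (3),

$$
\mathcal E(\psi^L,g)=g(x)-\frac{\varrho^L}{\pi(x)}\sum_y\pi(y)\zeta(y)g(y).
\tag{4}
$$

Reversibility gives $\sum_y\pi(y)\zeta(y)=\pi(x)$, so $\mathcal E(\psi^L,\psi^L)\to V$. Taking $\psi=\psi^L/\psi^L(x)$ with $L$ large proves (i).

For (ii), take

$$
c_u=p(u)\Sigma^{-1}\widetilde{\psi^L}_u+\frac{\varrho^Lp(u)}{\pi(x)}(\zeta_u,0).
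$$

Equation (4) gives the required identity. Consider the norm whose square is $\sum_uc_u^\top\Sigma c_u/p(u)$. The first summand has squared norm $\mathcal E(\psi^L,\psi^L)$. The second has squared norm at most $C\varrho^{2L}\sum_y\pi(y)\zeta(y)^2\le C\varrho^{2L}$. Let $L\to\infty$. ∎

**Proof of Theorem 1.**

*Lower bounds.* Take $\psi$ from Lemma 1(i), and set

$$
f(v)=B\sum_y\psi(y)(h-|v-y|)_+,\qquad g_\pm(v)=B(v-x)\pm f(v).
$$

For small $h$ the bumps are disjoint, so $g_\pm\in\mathcal L$ and $g_\pm(x)=\pm Bh$. Let $I_N=\sum_i\tilde f_{U_i}^\top\Sigma^{-1}\tilde f_{U_i}$. Continuity of $p$ at finitely many points gives

$$
EI_N\sim\tfrac23NB^2h^3\,\mathcal E(\psi,\psi).
$$

Condition on the $U_i$, and consider an affine estimator. Let $t$ be the value of its linear part at $(\tilde f_{U_i})_i$. By Cauchy–Schwarz its variance is at least $t^2/I_N$. Its average risk at $g_+$ and $g_-$ is therefore at least

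$$
(t-Bh)^2+t^2/I_N\ge B^2h^2/(1+I_N).
$$

Apply Jensen's inequality, choose $h^3=3V/(NB^2)$, and let $\eta\to0$. The resulting bound is $\{1+o(1)\}B^2h^2/3$, as required in (a).

For (b), the Neyman–Pearson lemma shows that the two error probabilities at $g_\pm$ sum to at least $2E\Phi(-\sqrt{I_N})$. When $h\asymp N^{-1/3}$, we have $\operatorname{Var}I_N\le Ch^2EI_N\to0$. Suppose $h^3$ is a fixed fraction, less than one, of $3z^2V/(2NB^2)$. For small $\eta$ the sum then eventually exceeds $2\Phi(-z)$. This gives the lower bound on $\Delta_N$.

*Upper bounds.* Divide the line into bins of width $N^{-1/2}$. Let $\hat Y(v)$ be the average response vector of the subjects whose $U_i$ lies in the bin of $v$, and let it be zero for an empty bin. With $h\asymp N^{-1/3}$ and the vectors of Lemma 1(ii), put

$$
\hat g=\sum_uc_u^\top\int\frac{(h-|t|)_+}{h^2}\,\hat Y(u+t)\,dt .
$$

By Chernoff's inequality, every bin used near $u$ contains $\{1+o(1)\}N^{1/2}p(u)$ subjects, except on an event of probability smaller than any power of $1/N$. The conditional risk is bounded on that event, so it can be ignored.

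Apply the identity in Lemma 1(ii) to $g(\cdot+t)$. The conditional mean of $\hat g$ is

$$
\int h^{-2}(h-|t|)_+\,g(x+t)\,dt+O(N^{-1/2}).
$$

The kernel is symmetric and $g(v)-Bv$ is $B$-Lipschitz, so the absolute bias is at most $Bh/3+o(h)$. Windows at distinct points $u$ are eventually disjoint, so the conditional variance is at most $\{1+o(1)\}\,2(V+\eta)/(3Nh)$.

Choosing $h^3=3V/(NB^2)$ and letting $\eta\to0$ proves (a). For (b), choose $h^3=3z^2V/(2NB^2)$ and test by the sign of $\hat g$, which is conditionally Gaussian. The result follows because $Bh/3+z\{2V/(3Nh)\}^{1/2}=Bh$. ∎

We record one consequence of overlap. Successive partial sums of the $\gamma_l$ differ by less than $\ell$. Therefore

$$
\bigcup_s([0,\ell]+\gamma^\top s)=\Omega,\qquad
\bigcup_{s:\,s_k=0}([0,\ell]+\gamma^\top s)=\Omega\cap(\Omega-\gamma_k).
\tag{5}
$$

**Proof of Theorem 2.** Direct calculation gives

$$
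1-\varrho=\frac{(1+a^2)\sigma^2+(1-a)^2Md^2}{(1+a^2)(\sigma^2+2Md^2)}\asymp\mu .
$$

The operator $I-\varrho P$ is positive and self-adjoint on $\ell^2(\pi)$, so

$$
G(x)=\pi(x)\sup_\psi\frac{\psi(x)^2}{\langle\psi,(I-\varrho P)\psi\rangle_\pi}.
\tag{6}
$$

Write $I-\varrho P=(1-\varrho)I+\varrho(I-P)$, and cancel the common factor $m$. Since $0\le I-P\le2I$, we obtain $G(x)\asymp\sup_\psi\psi(x)^2/\mathcal D(\psi)$ for $x\in\Omega$, where

$$
\mathcal D(\psi)=\sum_up(u)\Big[\mu\sum_s\psi(u+\gamma^\top s)^2+\sum_{s,s'}\{\psi(u+\gamma^\top s)-\psi(u+\gamma^\top s')\}^2\Big].
$$

We compare $\mathcal D$ with the following form on the quotient $(x+\Gamma)/\gamma_1\mathbb Z$:

$$
\mathcal F(\phi)=\sum_y\Big[\mu\phi(y)^2+\sum_{k\ge2}\{\phi(y+\gamma_k)-\phi(y)\}^2\Big].
$$

Given $\phi$, its periodic lift $\psi$ satisfies $\mathcal D(\psi)\le C\mathcal F(\phi)$, by (A2).

Conversely, given $\psi$, define $\phi$ by restricting $\psi$ to a half-open interval $I_0\subset\Omega$ of length $\gamma_1$ that contains $x$. Join $y\in I_0$ to the representative of $y+\gamma_k$ as follows. Move by steps $\pm\gamma_1$ into $[0,\gamma_1)$, take one step $\gamma_k$, and move by steps $\pm\gamma_1$ back into $I_0$. These paths lie in $\Omega$ and have bounded length, and each edge is used by a bounded number of them. By (5), each such edge has weight at least $c$ in $\mathcal D$, and each vertex has weight at least $c\mu$. Cauchy–Schwarz gives $\mathcal F(\phi)\le C\mathcal D(\psi)$.

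By Plancherel's theorem, it follows that

$$
G(x)\asymp\sup_\phi\frac{\phi(x)^2}{\mathcal F(\phi)}
=\int_{\mathbb T}\frac{d\omega}{\mu+\sum_{k\ge2}|1-e^{2\pi\mathrm i\omega_k}|^2}.
$$

Here $\mathbb T\subset(\mathbb R/\mathbb Z)^{K-1}$ is the dual group of $\Gamma/\gamma_1\mathbb Z$, with its Haar probability measure. It is a closed subgroup of dimension $r-1$. Its $\delta$-ball about zero therefore has measure of order $\delta^{r-1}$, and the integral has order $\Psi_r(\mu)$.

For the last assertion, let $K=2$ and $\gamma_1\ge\gamma_2$. Modulo $\gamma_1$, the walk moves only along edges $\{u,u+\gamma_2\}$ with $u$ outside a fixed open arc. If $\gamma_2/\gamma_1$ is irrational, the rotation orbit of $x$ meets that arc in both directions. If it is rational, the orbit is finite. In either case the walk from $x$ is confined to a finite set. Its indicator, substituted in (6), gives $G(x)\ge c/(1-\varrho)$. The reverse bound always holds. ∎

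## S2 The Index Coefficient Theorem

Let $\bar Y^P_{is}$ and $\bar Y^C_{is}$ be the averages over the $m$ sites of type $s$, and let $\mathbf e_k$ be the $k$th unit vector. Fix $k\in\{1,2\}$. Independently for each subject, draw $s^{(i)}$ uniformly from $\{s:s_k=0\}$.

Let $X_i$ consist of $W_i$ and the coordinates of $s^{(i)}$ other than the $k$th. Let $\vartheta_0$ be the corresponding part of $(\beta,\gamma)$. Then

$$
D_i:=\bar Y^P_{i,s^{(i)}+\mathbf e_k}-\bar Y^P_{i,s^{(i)}}=R(Z_i+\vartheta_0^\top X_i)+\xi_i,\qquad R=\nabla_kg,
$$

where $\xi_i$ is conditionally $N(0,2\sigma_i^2/m)$. We extend $g$ by constants outside its domain, so that $R$ is uniformly Lipschitz on $\mathbb R$.

For a candidate $\vartheta$, put $V_i=Z_i+\vartheta^\top X_i$ and $\delta=\vartheta_0-\vartheta$. Fix a compact set containing all possible values of $(V_i,X_i)$. Let $(\varphi_j)_{j\ge1}$ be dense in the unit ball of the continuous functions on it. Define

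$$
T_j(\vartheta)=\frac1{2hN(N-1)}\sum_{i\ne i'}1\{|V_i-V_{i'}|\le h\}(D_i-D_{i'})\varphi_j(V_i,X_i),
\qquad\|T\|=\sup_j2^{-j}|T_j|.
$$

**Lemma 2.** *There are a constant $c_0>0$ and a neighborhood of $(\theta_*,g_*)$ on which $\|ET(\vartheta)\|\ge c_0|\delta|$ for every candidate $\vartheta$ and every $0<h\le c_0|\delta|$.*

*Proof.* Suppose not. Then there is a sequence along which $(\theta,g)\to(\theta_*,g_*)$ and

$$
h/|\delta|\to0,\qquad\|ET(\vartheta)\|/|\delta|\to0,\qquad\vartheta\to\vartheta_1,\qquad\delta/|\delta|\to e .
$$

Let $\delta_1=\lim\delta$, and let $R_*$ be the uniform limit of $R$. Let $p_\vartheta(v\mid X)$ be the conditional density of $Z+\vartheta^\top X$, and let $p_\vartheta^h$ be its moving average over windows of radius $h$. Let $X'$ be an independent copy of $X$. Since $R$ is Lipschitz,

$$
ET_j=E\int p_\vartheta(v\mid X)\,p^h_\vartheta(v\mid X')\{R(v+\delta^\top X)-R(v+\delta^\top X')\}\varphi_j(v,X)\,dv+O(h).
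$$

For fixed $(X,X')$, the product of densities converges in $L^1(dv)$ to $p_{\vartheta_1}(v\mid X)p_{\vartheta_1}(v\mid X')$. This uses boundedness of the densities and continuity of translation in $L^1$.

The bounded functions $\{R(v+\delta^\top X)-R(v)\}/|\delta|$ converge weak-$*$ in $L^\infty(dv)$ to

$$
H(v,X)=\begin{cases}\{R_*(v+\delta_1^\top X)-R_*(v)\}/|\delta_1|,&\delta_1\ne0,\\ R_*'(v)\,e^\top X,&\delta_1=0.\end{cases}
$$

In the second case, this is seen by transferring the difference quotient to a smooth test function. Dominated convergence now gives

$$
E\int p_{\vartheta_1}(v\mid X)p_{\vartheta_1}(v\mid X')\{H(v,X)-H(v,X')\}\varphi(v,X)\,dv=0
$$

for every continuous $\varphi$, and hence for every bounded measurable $\varphi$.

Take $\varphi=H$ and symmetrize in $(X,X')$. For almost every pair, $H(\cdot,X)=H(\cdot,X')$ almost everywhere on the set where both densities are positive. If that set contains an interval, (A5) forces $e^\top X=e^\top X'$. When $\delta_1=0$, this uses the fact that (A5) prevents $R_*$ from being constant on any interval.

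By (A4), two values of $X$ with site type $0$ share the interval $[0,\ell]$. Since $\operatorname{Cov}(W)$ is nonsingular, the $W$-coordinates of $e$ vanish. For $l\ne k$, the site types $0$ and $\mathbf e_l$ also share an interval, because $\gamma_l<\ell$ throughout $\Theta$. The remaining coordinates of $e$ therefore vanish as well. This contradicts $|e|=1$. ∎

**Proof of Theorem 3.** Take $h=n^{-1/2}$, so that $Nh\ge\log^{3/2}N$. Let $\hat\vartheta$ minimize $\|T(\vartheta)\|$ over a maximal $h$-separated subset of the box. This grid has polynomially many points in $N$. Write $T=T^R+T^\xi$ according to the two terms in $D_i$.

By Chernoff's inequality, the following event has probability tending to one: for every grid point and every $i$, at most $CNh$ of the $V_{i'}$ lie within $h$ of $V_i$. We work on this event. It gives $|T^R_j|\le C(|\delta|+h)$ for all $j$, and the same bound holds for $|ET_j|$.

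We use Bernstein's inequality for second-order U-statistics, which follows from the averaging representation in Hoeffding (1963, Section 5a). If the kernel is bounded by $b$ and has variance at most $v$, a deviation $t$ from the mean has probability at most

$$
2\exp\{-\lfloor N/2\rfloor t^2/(2v+4bt/3)\}.
$$

For $T_j^R/(|\delta|+h)$, both $b$ and $v$ are at most $C/h$. Any fixed deviation therefore has probability at most $2e^{-cNh}$. By the preceding paragraph, only finitely many $j$ need to be controlled. A union bound gives, with probability tending to one,

$$
\|T^R(\vartheta)-ET(\vartheta)\|\le(c_0/8)(|\delta|+h)\quad\text{at every grid point}.
$$

Given the covariates and the scales, $T^\xi_j$ is a linear combination of the $\xi_i$ with weights at most $C/N$ in absolute value. It is thus centered Gaussian with variance at most $C\bar\sigma^2h^2$, where $\bar\sigma^2=N^{-1}\sum_i\sigma_i^2$. Markov's inequality bounds $\bar\sigma^2$ in probability.

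On $\{\bar\sigma^2\le A_0\}$, consider the event that $\|T^\xi\|>c_0|\delta|/4$ at some grid point with $|\delta|\ge Ah$. Its conditional probability is at most

$$
C\sum_{l\ge\lfloor A\rfloor}l^{\dim\vartheta}\sum_{j\ge1}\exp(-c\,4^jl^2/A_0),
$$

which tends to zero as $A\to\infty$. Outside these exceptional events, and for large $A$, Lemma 2 gives $\|T\|\ge c_0Ah/2$ at all such points. At the grid point nearest to $\vartheta_0$, however, $\|T\|=O_P(h)$. Hence $\hat\vartheta-\vartheta_0=O_P(h)$, uniformly.

The choice $k=1$ estimates $\beta,\gamma_2,\dots,\gamma_K$, and the choice $k=2$ estimates $\gamma_1$.

It remains to estimate $a$. Let $\bar D^P$ and $\bar D^C$ be the averages over subjects of $\bar Y^P_{i,\mathbf e_1}-\bar Y^P_{i,0}$ and $\bar Y^C_{i,\mathbf e_1}-\bar Y^C_{i,0}$. Then $\bar D^C-a\bar D^P$ is centered with variance at most $C/n$. Also $\bar D^P=E\nabla_1g(U)+O_P(N^{-1/2})$, and this mean is bounded away from zero near $(\theta_*,g_*)$. The ratio $\bar D^C/\bar D^P$, projected onto the range of $a$, therefore has error $O_P(n^{-1/2})$. ∎

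## S3 The Minimax Rate Theorems

**Lemma 3.** *Let $\theta\in\Theta$, $Q\ge1$ and $S(Q)<\infty$. There are real functions $w_0$, supported in $[0,\gamma_1]$, and $w_k$, supported in $\Omega\cap(\Omega-\gamma_k)$ for $1\le k\le K$, such that*

$$
\Big|\tau(g)-\int w_0g-\sum_{k=1}^K\int w_k\nabla_kg\Big|\le CQ^{-\kappa}\quad\text{for all }g\in\mathcal G,
$$

$$
\|w_0\|_2^2\le C\mu S(Q),\qquad\sum_{k=1}^K\|w_k\|_2^2\le CS(Q).
$$

*Proof.* First we approximate $\tau$. Put $E_q(v)=e^{2\pi\mathrm iqv/\gamma_1}$. Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to one near zero, and set

$$
F=\gamma_1^{-1}\sum_q\chi(q/Q)E_q .
$$

By Poisson summation, $F$ is the $\gamma_1$-periodization of a Schwartz kernel of bandwidth $\gamma_1/Q$. That kernel has integral one and vanishing moments of every positive order.

For $y\in J$, let $I_y\subset\Omega$ be the interval of length $\gamma_1$ whose center is closest to $y$. The point $y$ is at distance at least $c$ from its endpoints. Put $f_y=1_{I_y}F(\cdot-y)$. Taylor's theorem and the rapid decay of the kernel give

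$$
\Big|\int f_yg-g(y)\Big|\le CQ^{-\kappa},\qquad\|f_y\|_2^2\le CQ .
$$

Let $f=f_x-|J|^{-1}\int_Jf_y\,dy$. Then $|\int fg-\tau(g)|\le CQ^{-\kappa}$. The periodization of $f$ has the form $\sum_{0<|q|\le Q}\hat f_qE_q$ with $|\hat f_q|\le C$.

Second, we match this periodization. For $k\ge2$, put $z_{kq}=E_q(-\gamma_k)-1$, so that $\Lambda_{|q|}=\mu+\sum_{k\ge2}|z_{kq}|^2$. Define

$$
w_0=1_{[0,\gamma_1)}\sum_{0<|q|\le Q}\frac{\mu\hat f_q}{\Lambda_{|q|}}E_q,\qquad
w_k=1_{[0,\gamma_1)}\sum_{0<|q|\le Q}\frac{\bar z_{kq}\hat f_q}{\Lambda_{|q|}}E_q\quad(k\ge2).
$$

These functions are real, and Parseval's identity gives their norm bounds. The adjoint of $\nabla_k$ is $\nabla_k^*w=w(\cdot-\gamma_k)-w$. After periodization, it multiplies the $q$th Fourier coefficient by $z_{kq}$. Hence

$$
f^\circ=f-w_0-\sum_{k\ge2}\nabla_k^*w_k
$$

has periodization zero. It is supported in $\Omega$. Since $\Lambda_q\le4K$, we have $Q\le4KS(Q)$, and so $\|f^\circ\|_2^2\le CS(Q)$.

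Finally, put $w_1(v)=\sum_{j\ge1}f^\circ(v+j\gamma_1)$. Then $\nabla_1^*w_1=f^\circ$. The function $w_1$ vanishes for $v>\max\Omega-\gamma_1$. It also vanishes for $v<0$, where it equals the periodization of $f^\circ$. The sum has a bounded number of nonzero terms, so $\|w_1\|_2\le C\|f^\circ\|_2$. Thus $f=w_0+\sum_{k\ge1}\nabla_k^*w_k$, which proves the lemma. ∎

**Lemma 4.** *Let $\hat\theta\in\Theta$ satisfy $|\hat\theta-\theta|\le An^{-1/2}$ with $A\ge1$. Let $\hat Q_*$ be given by (2) at $\hat\theta$. Then $\hat Q_*\ge cQ_*/A$.*

*Proof.* We may assume that $Q_1=Q_*-1\ge1$. Since $S(Q_1)<nQ_1^{-2\kappa}$ and $\kappa\ge1$, we have $\sqrt{\Lambda_q}>Q_1n^{-1/2}$ for $q\le Q_1$.

As a function of $\theta$, $\sqrt{\Lambda_q}$ is $Cq$-Lipschitz. For a sufficiently large $C_1\ge2$, it follows that $\hat\Lambda_q\ge\Lambda_q/4$ whenever $q\le Q_1/(C_1A)$. For every $Q$ in this range,

$$
\hat S(Q)\le4S(Q_1)<4nQ_1^{-2\kappa}\le nQ^{-2\kappa}.
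$$

Hence $\hat Q_*>Q_1/(C_1A)$. ∎

**Proof of Theorem 4(a).** Compute $\hat\theta$ from half of the subjects, and condition on that half. If $\theta$ is known, take $\hat\theta=\theta$. By Theorem 3 it suffices to work on the event $|\hat\theta-\theta|\le An^{-1/2}$.

If $\hat Q_*=1$, use $\hat\tau=0$, whose error is at most $C$. Otherwise apply Lemma 3 at $\hat\theta$ with $Q=\hat Q_*-1$. Then $\hat S(Q)/n<Q^{-2\kappa}$. We estimate the integrals in that lemma from the other half of the subjects.

Divide $[0,\ell]$ into equal bins of width $h\asymp n^{-1/2}$, and put $\hat U_i=Z_i+\hat\beta^\top W_i$. By (A4) and Chernoff's inequality, every bin contains at least $cNh$ subjects with probability tending to one. Condition on covariates for which this holds.

By (5), each $w_k$ with $k\ge1$ splits into boundedly many disjointly supported pieces. Each piece $w$ is supported in some interval $[0,\ell]+\hat\gamma^\top s$ with $s_k=0$. In its integral, replace $g(v+\hat\gamma_k)-g(v)$ by the average of

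$$
\bar Y^P_{i,s+\mathbf e_k}-\bar Y^P_{i,s}
$$

over subjects whose $\hat U_i$ lies in the bin of $v-\hat\gamma^\top s$. Since $g$ is Lipschitz, this average has bias at most $CAn^{-1/2}$. The estimated integral thus has bias at most $CA\|w\|_2n^{-1/2}$. Its variance is at most

$$
\sum_{\rm bins}\Big(\int_{{\rm bin}+\hat\gamma^\top s}w\Big)^2\frac{C}{mNh}\le\frac{C\|w\|_2^2}{n}.
$$

If $\hat\mu=0$, then $w_0=0$. Otherwise estimate $\int w_0g$ in the same way, using bin averages of

$$
\frac{\bar Y^C_{i,0}-\bar Y^P_{i,0}}{\hat a-1}\quad\text{if }(\hat a-1)^2\ge\frac{\sigma^2}{md^2},
\qquad\text{and of }\ \bar Y^P_{i,0}\ \text{ otherwise}.
$$

The second case arises only when $d<\infty$. In both cases one subject contributes variance at most $C/(m\hat\mu)$, and the bin average has bias at most $CA(n\hat\mu)^{-1/2}$. The mean squared error of this integral is therefore at most

$$
CA^2\|w_0\|_2^2/(n\hat\mu)\le CA^2\hat S(Q)/n .
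$$

Let $\hat\tau$ be the sum of the estimated integrals. By Lemmas 3 and 4, its conditional root mean squared error is at most

$$
CQ^{-\kappa}+CA\{\hat S(Q)/n\}^{1/2}\le CA\hat Q_*^{-\kappa}\le CA^{1+\kappa}\varepsilon_* .
$$

Markov's inequality completes the proof. ∎

**Proof of Theorem 4(b).** If $S(Q_*)<\infty$, put $\omega_q=1/\{\Lambda_qS(Q_*)\}$ for $q\le Q_*$. Otherwise put unit weight on one $q\le Q_*$ with $\Lambda_q=0$. In both cases,

$$
\sum_q\omega_q=1,\qquad n\varepsilon_*^2\sum_q\omega_q^2\Lambda_q\le1 .
$$

For a small constant $c_1$, let

$$
f(v)=c_1\varepsilon_*\sum_{q\le Q_*}\omega_q\cos\{2\pi q(v-x)/\gamma_1\}.
$$

Both $\|f\|_{C^\kappa}$ and $\|f'\|_\infty$ are at most $Cc_1$. Hence $g_*+f\in\mathcal G$ and $(\theta,g_*+f)\in\mathcal N$. The average of each cosine over $J$ is at most $\sup_{t\ge\pi|J|/\gamma_1}|\sin t|/t\le1-c$. It follows that $\tau(f)\ge cc_1\varepsilon_*$.

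Take $\sigma_i=\sigma$. We compare $g_*$ with $g_*+f$ in three cases.

- If $d=\infty$, take $b_i=0$ under $g_*$ and $b_i=-f(U_i)$ under $g_*+f$. The mean responses differ by $f(U_i+t_j)-f(U_i)$ for PD and by $af(U_i+t_j)-f(U_i)$ for CAL.
- If $\sigma^2/m\le d^2<\infty$, take $b_i\sim N(0,d^2)$. Reveal an extra variable, equal to $b_i$ under $g_*$ and to $b_i+f(U_i)$ under $g_*+f$. It contributes divergence $f(U_i)^2/(2d^2)\le Cm\mu f(U_i)^2$. Given this variable, the means differ as in the first case.
- If $d^2<\sigma^2/m$, then $\mu=1$, and we take $b_i=0$ under both hypotheses.

In every case, the Kullback–Leibler divergence between the two laws of the data is at most

$$
Cn\,E\Big[\mu f(U)^2+\sum_s\{f(U+\gamma^\top s)-f(U)\}^2\Big]
\le Cc_1^2\,n\varepsilon_*^2\sum_q\omega_q^2\Lambda_q\le Cc_1^2 .
$$

The first inequality uses (A2) and Parseval's identity. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. Any estimator then errs by at least $\tau(f)/2$ with probability at least $1/4$ under one of the two laws. ∎

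**Proof of Theorem 5.** For $K=1$ we have $S(Q)=Q/\mu$, and the result follows directly.

Let $D=K-1\ge1$ and $\alpha=(\gamma_2,\dots,\gamma_K)/\gamma_1$. Write $\|\cdot\|$ for the supremum distance to $\mathbb Z^D$, so that $\Lambda_q\asymp\mu+\|q\alpha\|^2$. Put

$$
S_0(Q)=Q\,\Psi_K(\mu+Q^{-2/D}),\qquad Q_0=\min\{Q\ge1:S_0(Q)\ge nQ^{-2\kappa}\}.
$$

The ratio $S_0(Q)/Q$ has order $\min(\mu^{-1/2},Q)$ for $K=2$, order $\log\{2+\min(1/\mu,Q)\}$ for $K=3$, and order one for $K\ge4$. Solving for $Q_0$ gives

$$
Q_0\asymp n_{\rm eff}^{1/(2\kappa+1)},\qquad S_0(Q_0)\asymp nQ_0^{-2\kappa}.
$$

It remains to compare $Q_*$ with $Q_0$.

*Every $\gamma$.* Let $4Q^{-1/D}\le\delta\le1$, and divide the torus into $\lceil1/\delta\rceil^D$ equal cubes. One cube contains at least $Q(\delta/2)^D\ge2$ of the points $0,\alpha,\dots,Q\alpha$. Subtracting the smallest of their indices gives at least $cQ\delta^D$ integers $q\in[1,Q]$ with $\|q\alpha\|\le\delta$.

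Put $\delta_0=\min\{1,\max(\sqrt\mu,4Q^{-1/D})\}$. Integrating this count, and using $\Lambda_q\le4K$, gives

$$
S(Q)\ge cQ\Big(1+\int_{\delta_0}^1\delta^{D-3}\,d\delta\Big)\ge cS_0(Q).
$$

Hence $Q_*\le CQ_0$, which is the lower bound on $\varepsilon_*$.

*Typical $\gamma$.* Draw $\gamma$ uniformly from its box. Then $\alpha$ has a bounded density with bounded support. The density of $q\alpha$ modulo $\mathbb Z^D$ is therefore bounded uniformly in $q$. For $0<t<1$, a union bound gives

$$
\Pr\Big\{\min_{q\le Q_0}\|q\alpha\|\le tQ_0^{-1/D}\Big\}\le Ct^D .
$$

Outside this event,

$$
S(Q_0)\le Ct^{-2}\sum_{q\le Q_0}\frac1{\mu+Q_0^{-2/D}+\|q\alpha\|^2}.
$$

The last sum has expectation at most $CS_0(Q_0)$. Choose $t$ small and apply Markov's inequality. This gives $S(Q_0)\le C_\eta nQ_0^{-2\kappa}$ outside a set of measure at most $\eta$. Since $S$ is nondecreasing, $S(Q)<nQ^{-2\kappa}$ for all $Q\le c_\eta Q_0$. Hence $Q_*\ge c_\eta Q_0$, which is the upper bound on $\varepsilon_*$. ∎
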